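# Learning without essential separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Kontorovich, Sabato and Weiss proved that no learner is universally Bayes consistent on a metric space that is not essentially separable. We ask which hypothesis classes can still be learned on such a space. The smallest one is the discrete space on $\kappa$ points, where $\kappa$ is the least real-valued measurable cardinal. If $\kappa$ is at least the continuum $\mathfrak c$, we prove that a class on this space has a universally consistent learner if and only if it has at most $\kappa$ members and is separable in $L^1(\mu)$ for every $\mu$. If $\kappa>\mathfrak c$, the cardinality condition alone is necessary and sufficient, on every metric space with at most $\kappa$ points.

Finite VC dimension is not enough: a class of thresholds holds every learner to error exactly $1/2$ at all sample sizes. With no restriction on $\kappa$, we show that a VC class on any discrete space obeys the uniform law of large numbers if and only if it contains no ladder of length $\kappa$. Consequently, the dimension that guarantees learnability on discrete spaces is the VC dimension if all metric spaces are essentially separable, and the Littlestone dimension otherwise.

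## 1. Introduction

A metric space is *essentially separable* (ES) if each Borel probability measure on it is carried by a separable subspace. Hanneke, Kontorovich, Sabato and Weiss [13] showed that these are precisely the metric spaces with a universally Bayes-consistent learner. Non-ES spaces exist if and only if there is a real-valued measurable cardinal.

When competing with all classifiers is impossible, the usual remedy is to compete with a restricted class, for instance one of finite VC dimension. Does this remedy work in a non-ES space, and for which classes?

The question is cleanest for discrete spaces, to which the impossibility theorem of [13] reduces. There every set is Borel, so no regularity has to be assumed of the class. On an ES discrete space every class can be learned consistently, and every VC class can be learned at a uniform rate. We show that both statements give way to quite different criteria once essential separability is lost.

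**Main results.** Let $\kappa$ be the least real-valued measurable cardinal. Call a class *measure-separable* if it is separable in $L^1(\mu)$ for every Borel probability measure $\mu$.

(i) Suppose $\kappa\ge\mathfrak c$. On the discrete space of cardinality $\kappa$, a class $\mathcal H$ has a universally consistent learner if and only if it is measure-separable and $|\mathcal H|\le\kappa$. A deterministic proper learner, OrdList, succeeds whenever any learner does. If $\kappa>\mathfrak c$, the condition $|\mathcal H|\le\kappa$ alone characterizes universal consistency on every metric space with at most $\kappa$ points (Corollary 4.3).

(ii) Every non-ES space with more than $2^{\mathfrak c}$ points carries a class of closed sets of VC dimension one on which no learner beats a coin toss. If $\kappa\ge\mathfrak c$, every non-ES space carries such a class (Theorem 5.1).

(iii) For any value of $\kappa$ and any discrete space, a class of VC dimension $d$ satisfies a dichotomy. If it contains no ladder of length $\kappa$, empirical frequencies converge uniformly at the classical rate $\sqrt{d/n}$. Otherwise, under some measure, the uniform deviation equals $1$ at every sample size (Theorem 5.3).

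Two consequences concern PAC learning. If $\kappa\ge\mathfrak c$, a class on $\kappa$ discrete points is PAC learnable exactly when it has finite VC dimension and at most $\kappa$ members (Corollary 5.5). And as soon as one non-ES space exists, the finite patterns of a class guarantee learnability exactly when its Littlestone dimension is finite (Corollary 5.6).

**Related work.** The positive theorem of [13] has been extended to simpler prototype rules [12] and to metric losses [24]. On the negative side, Pestov [20] tied the consistency of $k$-NN to real-valued measurable cardinals. These works compete with the Bayes risk. We know of no study of restricted classes in non-ES spaces.

The impossibility proof in [13] has two cases. One uses the Gitik–Shelah theorem, and the other uses homogeneous sets for normal measures. For $\kappa\ge\mathfrak c$, Theorem 4.1 replaces both by one elementary argument. It applies to every class with more than $\kappa$ members, uses noiseless labels, and gives error exactly $1/2$.

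Durst and Dudley [11] and Blumer et al. [7] showed, under the Continuum Hypothesis, that uniform convergence and a particular consistent rule can fail at VC dimension one. Campos, Fernandes and Rodrigues [9] recently obtained such a rule in ZFC. These examples do not exclude other learners. Indeed, Pestov [19] proved under Martin's Axiom that every VC class on a standard Borel space is learned by returning the first consistent hypothesis in a suitable well-ordering. We use his rule in Corollary 5.5, and the easy half of Theorem 5.3 is the Durst–Dudley example. Other learning problems that depend on set theory appear in [4, 5].

Several further ideas are borrowed. Building a finite list on one half of the sample and selecting on the other follows [8, 14]. Separating pairwise singular measures by transfinite intersections is familiar from the theory of orthogonal kernels [17]. The links among ladders, the number of types, commuting measures and approximation by sample averages come from model theory [15, 22]. Our Fubini lemma rests on a theorem of Adams and Nobel [1].

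**Paper outline.** Section 2 fixes the setting. Section 3 describes OrdList and proves its consistency, and Section 4 shows that its hypotheses are necessary. Section 5 treats VC classes, and Section 6 discusses what remains open. Two auxiliary lemmas are proved in the appendices.

## 2. Definitions and Notation

We work in ZFC. Except in Corollary 5.6, we assume that a non-ES metric space exists.

**Total measures.** A *total measure* on a set is a countably additive probability measure defined on all of its subsets. These are the Borel probability measures of a discrete space. The cardinal $\kappa$ is the least size of a set carrying a total measure that vanishes on singletons. We use the following known facts; see [16, Chapters 10 and 22] and [13, Section 4.1].

**F1.** The cardinal $\kappa$ is regular and uncountable. Under any total measure on any set, a union of fewer than $\kappa$ null sets is null. We fix a total measure $\pi$ on $\kappa$ that vanishes on all sets of size less than $\kappa$.

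**F2.** If $\kappa>\mathfrak c$, then $\kappa$ is strongly inaccessible and every total measure is purely atomic (Ulam). If $\kappa=\mathfrak c$, then $2^\theta=\mathfrak c$ for every infinite $\theta<\mathfrak c$ (Prikry [21]). Hence $\kappa\ge\mathfrak c$ implies $\kappa^{<\kappa}=\kappa$.

**F3.** A metric space is non-ES if and only if it has a discrete subset of size $\kappa$. By regularity, this subset may be taken $r$-separated for some $r>0$. All of its subsets are then closed.

The inequality $\kappa>\mathfrak c$ is automatic under the Continuum Hypothesis. The equality $\kappa=\mathfrak c$ is consistent relative to a measurable cardinal [23].

**Samples.** A sample $Z_1,\dots,Z_n$ from $P$ is drawn one point after another:

$$
\mathbb E f(Z_1,\dots,Z_n)=\int\Big(\cdots\Big(\int f(z_1,\dots,z_n)\,dP(z_n)\Big)\cdots\Big)\,dP(z_1). \tag{2.1}
$$

On a discrete space, (2.1) is defined for every bounded $f$ and gives a total measure extending the product measure. Every subsequence of a sample is a sample. Given the first $k$ points, the remaining points form a sample. However, the points need not be exchangeable: under $\pi$ we have $Z_1<Z_2<\dots<Z_n$ almost surely.

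*Remark 2.1.* Some extension of the product measure is needed, since on more than $\mathfrak c$ points even the event $Z_1=Z_2$ lies outside the product $\sigma$-algebra. Our upper bounds refer to (2.1). The impossibility results in Theorems 4.1 and 5.1 hold sample by sample and do not depend on this convention.

**Learners.** A *classifier* on a metric space $(\mathcal X,\rho)$ is a Borel set, identified with its indicator. A *class* $\mathcal H$ is a nonempty family of classifiers. For a Borel probability measure $P$ on $\mathcal X\times\{0,1\}$ with marginal $\mu$, put

$$
\operatorname{err}(h)=P\{(x,y):h(x)\ne y\},\qquad d_\mu(g,h)=\mu(g\triangle h).
$$

We call $P$ *realizable* if some $h\in\mathcal H$ has error zero.

A *learner* is any map $A(S,u)$ from finite labeled sequences $S$ and seeds $u\in[0,1]$ to classifiers. The seed is uniform and is integrated outermost. The learner is *proper* if its values lie in $\mathcal H$. It is *consistent* under $P$ if its expected errors are defined and

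$$
\limsup_{n\to\infty}\ \mathbb E\operatorname{err}(A(S_n,u))\le\inf_{h\in\mathcal H}\operatorname{err}(h).
$$

It is *universally consistent* for $\mathcal H$ if this holds for all $P$, and *PAC* if it holds uniformly in $P$. When $\mathcal H$ consists of all Borel sets, universal consistency is weak universal Bayes consistency.

**Ladders.** A *ladder of length $\theta$* in $\mathcal H$ consists of points $x_\alpha$ and classifiers $h_\alpha\in\mathcal H$, for $\alpha<\theta$, and a label $b$, such that

$$
h_\beta(x_\alpha)=b\ \text{ for }\alpha\le\beta,\qquad h_\beta(x_\alpha)=1-b\ \text{ for }\alpha>\beta .
$$

A class has finite Littlestone dimension if and only if the lengths of its finite ladders are bounded [22, 2]. Its VC dimension is then finite as well.

## 3. Universal consistency for small measure-separable classes

In this section $\kappa\ge\mathfrak c$. Let $\mathcal X$ be discrete with $|\mathcal X|\le\kappa$, and regard its points as ordinals below $\kappa$. Let $\mathcal H=\{h_\zeta:\zeta<\kappa\}$ be measure-separable, with repetitions allowed.

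Each $\mu$ has a countable dense subclass of $\mathcal H$, and the learner must find one without knowing $\mu$. It does so using triples of sample points. The first point cuts $\mathcal H$ down to fewer than $\kappa$ members. The second cuts a list of reference measures down to fewer than $\kappa$ members. The third is then tested against all the remaining reference measures at once.

For $\beta<\kappa$, let $\mathcal H_\beta=\{h_\zeta:\zeta<\beta\}$, and let $\mathcal F_\beta$ be the $\sigma$-algebra it generates. A probability measure on $\mathcal F_\beta$ is determined by its values on finite intersections of generators. By F2 there are at most $\mathfrak c^{|\beta|+\aleph_0}\le\kappa$ such measures. We make three choices in advance.

- Among the restrictions of total measures to $\mathcal F_\beta$, choose a maximal pairwise singular family $(m^\beta_\xi)_{\xi<\lambda_\beta}$, where $\lambda_\beta\le\kappa$.
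- For $\xi\neq\eta$, choose $C^\beta_{\xi\eta}\in\mathcal F_\beta$ with $m^\beta_\xi(C^\beta_{\xi\eta})=1$ and $C^\beta_{\xi\eta}\cap C^\beta_{\eta\xi}=\emptyset$.
- For each finite nonempty $F\subseteq\lambda_\beta$, choose a countable $\mathcal D^\beta_F\subseteq\mathcal H_\beta$ that is dense in $\mathcal H_\beta$ for the pseudometric $\sum_{\xi\in F}m^\beta_\xi(g\triangle h)$.

The last choice is possible by measure-separability, applied to the average of total extensions of the $m^\beta_\xi$, $\xi\in F$.

For $\beta,\alpha,x\in\mathcal X$, let $\operatorname{ind}(\beta,\alpha,x)$ be the index $\xi<\min(\alpha,\lambda_\beta)$ such that

$$
x\in C^\beta_{\xi\eta}\quad\text{for all }\eta<\min(\alpha,\lambda_\beta)\text{ with }\eta\ne\xi .
$$

By disjointness there is at most one such index. If there is none, $\operatorname{ind}(\beta,\alpha,x)$ is undefined.

For a finite sequence $s$ of points, let $\mathcal D(s)\subseteq\mathcal H$ consist of

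- the first $h_\zeta$ realizing each trace of $\mathcal H$ on $s$, and
- all members of $\mathcal D^\beta_F$, where $\beta,\alpha\in s$ and $\emptyset\ne F\subseteq\{\operatorname{ind}(\beta,\alpha,x):x\in s\}$.

This set is countable and nonempty, and it grows with $s$. Fix an enumeration $g_1(s),g_2(s),\dots$ of it, with repetitions allowed.

> **Algorithm 1 (OrdList).**
>
> **Input:** a sample $(X_i,Y_i)_{i\le n}$ with $n\ge2$.
>
> 1. Set $k=\lfloor n/2\rfloor$.
> 2. Form the list $L=\big(g_j(X_1,\dots,X_r)\big)_{j,r\le k}$.
> 3. Return the first member of $L$ with the fewest mistakes on $(X_i,Y_i)_{i>k}$.

**Theorem 3.1.** *Suppose $\kappa\ge\mathfrak c$. Let $\mathcal X$ be discrete with $|\mathcal X|\le\kappa$, and let $\mathcal H$ be measure-separable with $|\mathcal H|\le\kappa$. Then OrdList is universally consistent for $\mathcal H$.*

The main step is to show that the lists approximate every member of $\mathcal H$.

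**Lemma 3.2.** *For every total measure $\mu$ on $\mathcal X$ and every $h\in\mathcal H$,*

$$
e_r:=\mathbb E\,\inf_j d_\mu\big(h,g_j(X_1,\dots,X_r)\big)\longrightarrow0\qquad(r\to\infty).
$$

*Proof.* The sequence $e_r$ is nonincreasing. Write $h=h_\zeta$ and $p=1-\sum_x\mu\{x\}$.

Suppose first that $p=0$. The list contains a classifier agreeing with $h$ on the sample, so $e_r\le\sum_x\mu\{x\}(1-\mu\{x\})^r\to0$.

Now suppose $p>0$. By F1, every set of size less than $\kappa$ has measure at most $1-p$. Split a sample of size $q+2t$ into consecutive blocks of lengths $q,t,t$. Let $\beta$ and $\alpha$ be the largest points of the first and second blocks. Then $\mathbb P(\beta\le\zeta)\le(1-p)^q$. Fix a first block with $\beta>\zeta$, and drop the superscript $\beta$.

*Decomposing $\mu$.* Let $m$ be the restriction of $\mu$ to $\mathcal F_\beta$. For each $\xi$, the Lebesgue decomposition gives $B_\xi\in\mathcal F_\beta$ such that $m$ restricted to $B_\xi$ is absolutely continuous with respect to $m_\xi$, and $m$ restricted to its complement is singular to $m_\xi$.

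Since the $m_\xi$ are pairwise singular, $\mu(B_\xi\cap B_\eta)=0$ for $\xi\ne\eta$. So only countably many $B_\xi$ have positive measure. Their union $B$ has measure one. Otherwise the total measure $\mu(\,\cdot\mid\mathcal X\setminus B)$ would restrict to a measure singular to every $m_\xi$, contrary to maximality.

Given $\delta>0$, choose a finite nonempty $F$ such that $\mu(B_\xi)>0$ for $\xi\in F$ and $B_F=\bigcup_{\xi\in F}B_\xi$ has measure at least $1-\delta$.

*Identifying $F$.* With probability at least $1-(1-p)^t$ we have $\alpha>\max F$. Fix such a second block, and let $\xi\in F$. Each set $B_\xi\setminus C_{\xi\eta}$ is $\mu$-null, and the definition of $\operatorname{ind}(\beta,\alpha,\cdot)$ involves fewer than $\kappa$ indices $\eta$. By F1,

$$
\operatorname{ind}(\beta,\alpha,x)=\xi\qquad\text{for }\mu\text{-almost every }x\in B_\xi .
$$

The third block is drawn after $\beta$ and $\alpha$ are fixed. It therefore produces every index in $F$, except with probability at most $\sum_{\xi\in F}(1-\mu(B_\xi))^t$.

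*Approximating $h$.* When all these indices are produced, the list contains $\mathcal D_F$. Since $h\in\mathcal H_\beta$, there are $f_i\in\mathcal D_F$ with $m_\xi(h\triangle f_i)\to0$ for every $\xi\in F$. Absolute continuity gives $\mu((h\triangle f_i)\cap B_F)\to0$. The distance from $h$ to the list is thus at most $\delta$.

As $\delta$ was arbitrary, the expected distance given the first block tends to zero as $t\to\infty$, whenever $\beta>\zeta$. Dominated convergence over the first block gives $\lim_r e_r\le(1-p)^q$. Let $q\to\infty$. ∎

*Proof of Theorem 3.1.* Fix $P$, $h\in\mathcal H$ and $r$. Given the first $k$ examples, $L$ is a fixed list of $k^2$ classifiers. Their errors on the remaining examples are product-measurable, so Hoeffding's maximal inequality applies. For $k\ge r$, the output $\hat h_n$ satisfies

$$
\mathbb E\operatorname{err}(\hat h_n)\le\operatorname{err}(h)+\mathbb E\min_{j\le k}d_\mu\big(h,g_j(X_1,\dots,X_r)\big)+\sqrt{\frac{2\ln(2k^2)}{n-k}}. \tag{3.1}
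$$

As $n\to\infty$, the right side tends to $\operatorname{err}(h)+e_r$. Let $r\to\infty$ and take the infimum over $h$. ∎

When $\kappa>\mathfrak c$, neither discreteness nor measure-separability needs to be assumed.

**Theorem 3.3.** *Suppose $\kappa>\mathfrak c$, and let $(\mathcal X,\rho)$ be a metric space with $|\mathcal X|\le\kappa$. Every class with at most $\kappa$ members has a universally consistent learner.*

We reduce to discrete spaces by a construction going back to Montgomery [18]. A proof is given in Appendix A.

**Lemma 3.4.** *For every metric space there are maps $\phi_m:\mathcal X\to\mathcal X^m$, $m\ge1$, with the following properties: $\phi_m$ is a function of $\phi_{m+1}$, the fibers of $\phi_m$ have diameter at most $2/m$, and every union of fibers of $\phi_m$ is Borel.*

*Proof of Theorem 3.3.* An open set $O$ equals $\bigcup_m O_m$, where $O_m$ is the union of the fibers of $\phi_m$ contained in $O$. Each Borel set lies in the $\sigma$-algebra generated by countably many open sets. Hence there is an algebra $\mathcal R$ with $|\mathcal R|\le\kappa$ and $\mathcal H\subseteq\sigma(\mathcal R)$, each member of which is a union of fibers of some $\phi_m$.

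Consider the class $\mathcal R_m=\{a\subseteq\phi_m(\mathcal X):\phi_m^{-1}(a)\in\mathcal R\}$ on the discrete space $\phi_m(\mathcal X)$. It has at most $\kappa$ members. It is measure-separable because all total measures are purely atomic. Let $\mathcal D_m$ denote its lists, and run Algorithm 1 with

$$
\mathcal D(x_1,\dots,x_r)=\bigcup_{m\le r}\big\{\phi_m^{-1}(a):a\in\mathcal D_m(\phi_m(x_1),\dots,\phi_m(x_r))\big\},
$$

enumerated by interleaving. The output depends on the instances only through $\phi_n(X_1),\dots,\phi_n(X_n)$. By Lemma 3.4, all the integrals (2.1) that occur are defined.

Given $h\in\mathcal H$ and $\varepsilon>0$, there are $m$ and $a\in\mathcal R_m$ with $d_\mu(h,\phi_m^{-1}(a))<\varepsilon$. Apply Lemma 3.2 to $a$ and the total measure $\mu\circ\phi_m^{-1}$. It gives $\limsup_r e_r\le\varepsilon$ for the new lists. Thus $e_r\to0$, and (3.1) completes the proof. ∎

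## 4. Both conditions are necessary for universal consistency

**Theorem 4.1.** *Suppose $\kappa\ge\mathfrak c$. Let $(\mathcal X,\rho)$ be a metric space with $|\mathcal X|\le\kappa$, and let $|\mathcal H|>\kappa$. For every learner $A$ there is a realizable $P$ such that $\operatorname{err}(A(S,u))=1/2$ for every finite labeled sequence $S$ and every seed $u$.*

**Proposition 4.2.** *If a class on a discrete space is not measure-separable, then no learner is consistent under all realizable distributions.*

Together with Section 3, these results give the characterization.

**Corollary 4.3.** *Suppose $\kappa\ge\mathfrak c$, and let $\mathcal X$ be discrete with $|\mathcal X|\le\kappa$. The following are equivalent.*

*(a) Some learner is consistent for $\mathcal H$ under all realizable distributions.*

*(b) Some deterministic proper learner is universally consistent for $\mathcal H$.*

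*(c) $\mathcal H$ is measure-separable and $|\mathcal H|\le\kappa$.*

*If $\kappa>\mathfrak c$, a class on any metric space with at most $\kappa$ points has a universally consistent learner if and only if it has at most $\kappa$ members.*

A learner in Theorem 4.1 has at most $\kappa$ possible outputs. Counting alone does not prove the theorem, since a small family may well approximate a much larger one. The next lemma shows that a family of size $\kappa$ cannot do so under all total measures.

**Lemma 4.4.** *Suppose $\kappa\ge\mathfrak c$, and let $\mathcal G$ be a family of at most $\kappa$ subsets of a set $\mathcal X$. For all but at most $\kappa$ sets $h\subseteq\mathcal X$, there are total measures $\nu_0,\nu_1$ with*

$$
\nu_0(h)=0,\qquad\nu_1(h)=1,\qquad\nu_0(g)=\nu_1(g)\quad\text{for all }g\in\mathcal G .
$$

*Proof.* We first record a way to build measures. Let $E\subseteq\mathcal X$, and let $(J_\xi)_{\xi<\kappa}$ be sets such that no subfamily of size less than $\kappa$ covers $E$. Choose $x_\alpha\in E\setminus\bigcup_{\xi\le\alpha}J_\xi$ for each $\alpha<\kappa$. The image of $\pi$ under $\alpha\mapsto x_\alpha$ is a total measure that is carried by $E$ and vanishes on every $J_\xi$.

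Let $\mathcal A$ be the smallest algebra that contains $\mathcal G$ and is closed under unions of fewer than $\kappa$ sets. It is a $\sigma$-algebra. Since $\kappa$ is regular and $\kappa^{<\kappa}=\kappa$, we have $|\mathcal A|\le\kappa$. We show that every $h\notin\mathcal A$ has the stated property.

Consider the members of $\mathcal A$ contained in $h$. Fewer than $\kappa$ of them cannot cover $h$, because $h\notin\mathcal A$. So there is a total measure $\nu$ with $\nu(h)=1$ that vanishes on all of them.

Next consider the $\nu$-null members of $\mathcal A$. Suppose that fewer than $\kappa$ of them covered $\mathcal X\setminus h$. Their union $a$ would belong to $\mathcal A$ and would be $\nu$-null by F1. Its complement would be a member of $\mathcal A$ contained in $h$, and so would also be null. This is impossible. Hence there is a total measure $\nu_0$ that is carried by $\mathcal X\setminus h$ and vanishes on every $\nu$-null member of $\mathcal A$.

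On $\mathcal A$, therefore, $\nu_0$ is absolutely continuous with respect to $\nu$. Let $f$ be its Radon–Nikodym derivative there, and define $\nu_1(E)=\int_Ef\,d\nu$ for every $E\subseteq\mathcal X$. This total measure is carried by $h$ and agrees with $\nu_0$ on $\mathcal A$. ∎

*Proof of Theorem 4.1.* Let $\mathcal G$ be the range of $A$. It has at most $\kappa\cdot\mathfrak c=\kappa$ members. Lemma 4.4 supplies $h\in\mathcal H$ and measures $\nu_0,\nu_1$. Put

$$
P=\tfrac12\,\nu_0\otimes\delta_0+\tfrac12\,\nu_1\otimes\delta_1 . \tag{4.1}
$$

Then $h$ has error zero, while each $g\in\mathcal G$ has error $\frac12\nu_0(g)+\frac12(1-\nu_1(g))=\frac12$. ∎

*Proof of Proposition 4.2.* This is the packing argument of [6], also used in [13]. There are $\mu$, $\varepsilon>0$ and an uncountable $\mathcal H'\subseteq\mathcal H$ whose members are at mutual $d_\mu$-distance at least $\varepsilon$. For $h\in\mathcal H'$, let $P_h$ be the law of $(X,h(X))$ with $X\sim\mu$.

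Fix $n$, the seed and the $n$ instances. As the labels vary, the learner has at most $2^n$ outputs. Each has error below $\varepsilon/2$ under at most one $P_h$. Integrating over the instances and applying Markov's inequality, we see that for each seed at most $2^{n+1}$ targets have expected error at most $\varepsilon/4$. Integrating over the seed in the same way, at most $2^{n+2}$ targets have overall expected error at most $\varepsilon/8$. So the learner is consistent under $P_h$ for only countably many $h\in\mathcal H'$. ∎

*Remark 4.5.* When $\kappa=\mathfrak c$, neither condition in Corollary 4.3(c) implies the other. The separated family in Case (I) of [13] has a subfamily of size $\aleph_1$, which is not measure-separable. The thresholds constructed next have $2^\kappa$ members and, like every VC class, are measure-separable.

## 5. VC classes in non-ES spaces

### 5.1. Thresholds cannot be learned

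**Theorem 5.1.** *Let $(\mathcal X,\rho)$ be non-ES, and suppose that $\kappa\ge\mathfrak c$ or $|\mathcal X|>2^{\mathfrak c}$. There is a class $\mathcal H$ of closed sets, linearly ordered by inclusion and hence of VC dimension one, with the following property. For every learner $A$ there are a realizable $P$ and a closed set $W$ of full marginal measure such that*

$$
\operatorname{err}(A(S,u))=\tfrac12
$$

*for every seed $u$ and every finite labeled sequence $S$ with instances in $W$.*

*Proof.* For a cardinal $\lambda\ge2$, order the sequences $b:\kappa\to\lambda$ lexicographically. Let $D_\lambda$ be the set of eventually zero sequences, and put $h_b=\{t\in D_\lambda:t\le b\}$. We identify $D_\lambda$ with an $r$-separated subset of $\mathcal X$ and let $\mathcal H$ consist of all the $h_b$.

**(I) The case $\kappa\ge\mathfrak c$.** Take $\lambda=2$. Then $|D_2|=\kappa$ by F2, and F3 provides the separated subset. If $b<b'$, truncating $b'$ just after their first difference gives a point $t\in D_2$ with $b<t\le b'$. Thus $|\mathcal H|=2^\kappa$. Apply Theorem 4.1 to the space $W=D_2$ and the learner $A(S,u)\cap D_2$.

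**(II) The case $\kappa<\mathfrak c$.** Take $\lambda=(2^{\mathfrak c})^+$. Hausdorff's formula gives $\lambda^{\mathfrak c}=\lambda$, so $|D_\lambda|=\lambda$. The space has an $r$-separated subset of size $\lambda$ for some $r>0$. Otherwise it would have a dense subset of size at most $2^{\mathfrak c}$, and hence at most $(2^{\mathfrak c})^{\aleph_0}=2^{\mathfrak c}$ points.

We construct $b(\alpha)$ and points $v_\alpha,w_\alpha$ by recursion on $\alpha<\kappa$. Let $\mathcal G_\alpha$ be the set of outputs of $A$, over all seeds and all labeled sequences with instances in $\{v_\gamma,w_\gamma:\gamma<\alpha\}$. Then $|\mathcal G_\alpha|\le\mathfrak c$.

For $\xi<\lambda$, let $t_\xi$ agree with $b$ below $\alpha$, equal $\xi$ at $\alpha$, and vanish afterwards. Since $\lambda>2^{\mathfrak c}$, there are $\xi<\xi'$ such that $t_\xi$ and $t_{\xi'}$ belong to exactly the same members of $\mathcal G_\alpha$. Set $b(\alpha)=\xi$, $v_\alpha=t_\xi$ and $w_\alpha=t_{\xi'}$.

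At the end, $v_\alpha\le b<w_\alpha$ for all $\alpha$. Let $W$ consist of these points. Let $\nu_1$ and $\nu_0$ be the images of $\pi$ under $\alpha\mapsto v_\alpha$ and $\alpha\mapsto w_\alpha$, respectively. The distribution (4.1) is realized by $h_b$.

An output $g$ on instances from $W$ belongs to $\mathcal G_\alpha$ for all sufficiently large $\alpha$. Then $g(v_\alpha)=g(w_\alpha)$ for $\pi$-almost every $\alpha$. Hence $\nu_0(g)=\nu_1(g)$ and $\operatorname{err}(g)=1/2$. ∎

*Remark 5.2.* Consider the learner that returns the initial segment ending at the largest positive example. On realizable data it makes no training errors, makes at most one leave-one-out error, and is determined by at most one example. Its true error can nevertheless be $1/2$. So sample compression, the tool behind the positive theorem of [13], does not imply generalization in these spaces.

### 5.2. Long ladders are the only obstruction to uniform convergence

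Write $\mu_n$ for the empirical measure of a sample from $\mu$.

**Theorem 5.3.** *Let $\mathcal H$ be a class on any discrete space, with VC dimension at most $d$, where $1\le d<\infty$.*

*(a) If $\mathcal H$ has no ladder of length $\kappa$, then for every $\mu$ and $n$,*

$$
\mathbb E\sup_{h\in\mathcal H}|\mu_n(h)-\mu(h)|\le C\sqrt{d/n},
$$

*where $C$ is an absolute constant. Moreover, under every $P$, every empirical risk minimizer has expected excess error at most $2C\sqrt{d/n}$.*

*(b) If $\mathcal H$ has a ladder of length $\kappa$, then for some $\mu$ the supremum equals $1$ almost surely, for every $n$.*

Classical symmetrization exchanges sample points with ghost points, which (2.1) does not permit. We use instead the following Fubini theorem, proved in Appendix B.

**Lemma 5.4.** *Let $\mathcal H$ have finite VC dimension and no ladder of length $\kappa$. For all total measures $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal H$,*

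$$
\int\Big(\int h(x)\,d\nu(h)\Big)d\mu(x)=\int\mu(h)\,d\nu(h).
$$

*Proof of Theorem 5.3.* (a) Fix $\delta>0$. For each $s\in\mathcal X^n$, choose $g_s\in\mathcal H$ attaining $\sup_h(\mu_n(h)-\mu(h))$ to within $\delta$, where $\mu_n$ is the empirical measure of $s$.

Draw $X_1,\dots,X_{2n}$. For $\sigma\in\{\pm1\}^n$, let $I$ contain $2i-1$ when $\sigma_i=1$ and $2i$ when $\sigma_i=-1$. The subsequence $X_I$ is a sample of size $n$. We claim that for each $j\notin I$,

$$
\mathbb E\,g_{X_I}(X_j)=\mathbb E\,\mu(g_{X_I}). \tag{5.1}
$$

To see this, discard the variables outside $I\cup\{j\}$ and fix those with indices below $j$. The variables with indices above $j$ induce, through $g_{X_I}$, a total measure $\nu$ on $\mathcal H$. This measure does not depend on $X_j$. The conditional expectations of the two sides of (5.1) are then the two sides of Lemma 5.4, which proves the claim.

It follows that, for every $\sigma$,

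$$
\begin{aligned}
\mathbb E\sup_h(\mu_n(h)-\mu(h))-\delta
&\le\mathbb E\Big[\frac1n\sum_{i\in I}g_{X_I}(X_i)-\frac1n\sum_{j\notin I}g_{X_I}(X_j)\Big]\\
&\le\mathbb E\sup_h\frac1n\sum_{i=1}^n\sigma_i\big(h(X_{2i-1})-h(X_{2i})\big).
\end{aligned}
$$

Average over the finitely many $\sigma$. On any $n$ fixed points, the Rademacher average of a class of VC dimension at most $d$ is at most $c\sqrt{d/n}$, for an absolute constant $c$ [10, Chapters 3 and 4]. So the averaged right side is at most $2c\sqrt{d/n}$. Let $\delta\to0$, and repeat the argument for the class of complements. This gives the bound with $C=4c$.

For the last assertion, apply the bound to the error sets $\{(x,y):h(x)\ne y\}$. They have VC dimension at most $d$. A ladder of length $\kappa$ among them would give one in $\mathcal H$, by keeping $\kappa$ indices whose points share a label.

(b) Let $\mu$ be the image of $\pi$ under $\alpha\mapsto x_\alpha$. Given a sample of ladder points, take $\beta$ above all their indices. Then $h_\beta$ equals $b$ on the sample and $1-b$ almost everywhere. ∎

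### 5.3. PAC learnability

**Corollary 5.5.** *Suppose $\kappa\ge\mathfrak c$. A class on the discrete space of cardinality $\kappa$ is PAC learnable if and only if it has finite VC dimension and at most $\kappa$ members. If the dimension is at most $d$, with $d\ge1$, a proper learner then has expected excess error $O(\sqrt{d/n})$.*

*Proof.* Finite VC dimension is necessary by the usual finitely supported examples [7]. The cardinality bound is necessary by Theorem 4.1.

Conversely, enumerate $\mathcal H$ as $(h_\zeta)_{\zeta<\kappa}$. For each trace on the first $k=\lfloor n/2\rfloor$ instances, list the first classifier with that trace. Minimize the empirical error over this list on the remaining examples.

Fix $h=h_\zeta$, and let $g$ be the listed classifier with the same trace. The set $g\triangle h$ misses the first $k$ instances and belongs to $\{h_\xi\triangle h:\xi\le\zeta\}$. This class has VC dimension at most $d$. It has fewer than $\kappa$ members, so it has no ladder of length $\kappa$. Theorem 5.3 gives $\mathbb E\,d_\mu(g,h)\le C\sqrt{d/k}$. Applied to the finite list, the same theorem shows that the selection step costs at most $2C\sqrt{d/(n-k)}$. ∎

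Say that a class $\mathcal H$ is *locally contained* in a class $\mathcal K$ if every finite matrix $(h_j(x_i))_{i,j}$ arising from $\mathcal H$ also arises from $\mathcal K$. Repeated points and classifiers are allowed. The last corollary does not assume that $\kappa$ exists.

**Corollary 5.6.** *Fix a class $\mathcal K$ on a discrete space. Consider the statement that every class on a discrete space that is locally contained in $\mathcal K$ is PAC learnable.*

*(a) If every metric space is ES, the statement holds if and only if $\mathcal K$ has finite VC dimension.*

*(b) If some metric space is not ES, it holds if and only if $\mathcal K$ has finite Littlestone dimension.*

*Proof.* Bounds on the VC dimension and on the length of ladders pass to locally contained classes. In case (a), every total measure has countable support, so the classical theorem applies.

In case (b), finite Littlestone dimension suffices by Theorem 5.3(a). Suppose instead that $\mathcal K$ has arbitrarily long finite ladders. Every finite matrix of a chain of sets is obtained from a long enough ladder by deleting, repeating and permuting rows and columns. So every chain is locally contained in $\mathcal K$. By Theorem 5.1, some chain on a sufficiently large discrete space is not learnable. ∎

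In particular, every metric space is ES if and only if the initial segments of every linearly ordered set, given the discrete metric, are PAC learnable.

## 6. Discussion

When $\kappa\ge\mathfrak c$, exactly two things can prevent consistent learning on the smallest non-ES space. The class may be non-separable under a single measure, or it may have more members than the space has points. The second obstruction is invisible to the VC dimension. For classes of finite Littlestone dimension on discrete spaces nothing is lost, and the convergence rate is still governed by the VC dimension.

Some cases remain open. If $\kappa<\mathfrak c$, Theorem 5.3 and Corollary 5.6 hold as stated, but we obtain unlearnable VC classes only on spaces with more than $2^{\mathfrak c}$ points. We do not know whether $\kappa$ points always suffice. If $\kappa=\mathfrak c$, the sufficiency part of Corollary 4.3 is proved only for discrete spaces.

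Finally, suppose $\kappa>\mathfrak c$ and the space has more than $\kappa$ points. By Theorem 4.1, a learnable class has at most $\kappa$ traces on every separated subset of size $\kappa$. What must be added to this condition to make it sufficient?

## Appendix A. Auxiliary lemma for Section 3

*Proof of Lemma 3.4.* Well-order $\mathcal X$ by $\prec$. Let $p_m(x)$ be the first $z$ with $\rho(x,z)<1/m$, and put $\phi_m=(p_1,\dots,p_m)$. Only the Borel property needs proof. Define the closed sets

$$
K^m_{z,j}=\{x:\rho(x,z)\le 1/m-1/j,\ \text{ and }\ \rho(x,w)\ge1/m\text{ for all }w\prec z\}.
$$

As $j\to\infty$, they increase to $p_m^{-1}(z)$. If $w\prec z$, $x\in K^m_{w,j}$ and $x'\in K^m_{z,j}$, then

$$
\rho(x,x')\ge\rho(x',w)-\rho(x,w)\ge1/j.
$$

For $\mathbf z\in\mathcal X^m$, let $K_{\mathbf z,j}=\bigcap_{i\le m}K^i_{z_i,j}$. For fixed $j$ these closed sets are mutually $1/j$-separated, so any union of them is closed. Therefore $\phi_m^{-1}(a)=\bigcup_j\bigcup_{\mathbf z\in a}K_{\mathbf z,j}$ is Borel for every $a\subseteq\mathcal X^m$. ∎

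## Appendix B. Auxiliary lemma for Section 5

We use the following result.

**Theorem B.1** (Adams and Nobel [1, Theorem 1]). *Let $\mathcal C$ be a family of measurable sets of finite VC dimension in an arbitrary probability space, and let $\varepsilon>0$. There is a finite measurable partition such that, for every $E\in\mathcal C$, the cells meeting both $E$ and its complement in positive measure have total measure at most $\varepsilon$.*

*Proof of Lemma 5.4.* Put $x^*=\{h\in\mathcal H:x\in h\}$. The dual class $\{x^*:x\in\mathcal X\}$ has finite VC dimension [3]. Suppose the two integrals differ. After complementing all members of $\mathcal H$ if necessary, there is $\varepsilon>0$ with

$$
\int\nu(x^*)\,d\mu(x)>\int\mu(h)\,d\nu(h)+2\varepsilon. \tag{B.1}
$$

Apply Theorem B.1 to $\mathcal H$ under $\mu$, and to the dual class under $\nu$. This gives finite partitions of $\mathcal X$ and of $\mathcal H$. Let $U(h)$ be the union of the cells of $\mathcal X$ that meet $h$ in positive measure. Let $V(x)$ be the union of the cells of $\mathcal H$ that are contained in $x^*$ up to a null set. Then

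$$
\begin{aligned}
\mu(h\setminus U(h))&=0,&\qquad \mu(U(h))&\le\mu(h)+\varepsilon,\\
\nu(V(x)\setminus x^*)&=0,&\qquad \nu(V(x))&\ge\nu(x^*)-\varepsilon .
\end{aligned}
$$

The maps $U$ and $V$ take finitely many values. Hence the sets

$$
\mathbf U=\{(x,h):x\in U(h)\},\qquad\mathbf V=\{(x,h):h\in V(x)\}
$$

are finite unions of rectangles, for which the order of integration is immaterial. By (B.1), $(\mu\otimes\nu)(\mathbf V)>(\mu\otimes\nu)(\mathbf U)$. So $\mathbf V\setminus\mathbf U$ contains a rectangle $E\times\mathcal E$ with $\mu(E)>0$ and $\nu(\mathcal E)>0$. This rectangle has two properties:

- each $x\in E$ belongs to $\nu$-almost every $h\in\mathcal E$, because $\mathcal E\subseteq V(x)$;
- each $h\in\mathcal E$ satisfies $\mu(h\cap E)=0$, because $E\cap U(h)=\emptyset$.

Now recurse on $\alpha<\kappa$. Choose $x_\alpha\in E\setminus\bigcup_{\beta<\alpha}h_\beta$, and then choose $h_\alpha\in\mathcal E$ containing $x_\gamma$ for all $\gamma\le\alpha$. Each choice excludes fewer than $\kappa$ null sets from a set of positive measure, so it is possible by F1. The result is a ladder of length $\kappa$, a contradiction. ∎
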